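# The Price of Item Coverage beyond the Logit Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the multinomial logit (MNL) model, historical data in which each optimal item was displayed $n$ times suffice to learn an assortment of size $K$ with revenue loss $\widetilde\Theta(K/\sqrt n)$ (Han et al., 2025a). We determine how far this guarantee extends among random utility models with known log-concave noise. We prove a minimax lower bound given by an explicit one-dimensional formula in the noise law. Under a mild tail condition, we match it up to logarithmic factors whenever the optimal items were displayed with $O(K)$ other items in total.

The formula shows that MNL is the easiest model in the class. For the exponomial model the rate is $n^{-1/K}$. For probit no bound of the form $\mathrm{poly}(K)/\sqrt n$ holds, and the best coefficient of $n^{-1/2}$ is $2^{K/2}$ up to polynomial and logarithmic factors. Among densities proportional to $e^{-|x|^\beta}$, the Gaussian is exactly the point where polynomial guarantees end. With uniform rewards the loss remains $\widetilde O(\sqrt{K/n})$ for every log-concave law.

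## 1 Introduction

A seller who displays at most $K$ of $N$ products must often decide from records of what past customers were shown and what they bought. Dong et al. (2023, 2025) showed how to do this when the records contain the optimal assortment many times. Han et al. (2025a) showed that much less is needed under the MNL model. It is enough that each optimal item was displayed $n$ times, in any company. Under this *optimal item coverage* condition, the minimax loss is $\widetilde\Theta(K/\sqrt n)$ in general and $\widetilde\Theta(\sqrt{K/n})$ when all rewards are equal. The extra factor $\sqrt K$ comes from *decoys*, which are attractive but unprofitable items that take sales from profitable ones in the records.

These bounds match, so the main room for improvement lies in their scope. MNL is the random utility model with Gumbel noise. In that model, decoys divide the sales of all weak items by about the same factor. With other noise, such as that of the probit model or the exponomial model of Alptekinoğlu and Semple (2016), the factor grows as the item gets weaker. This leads to our question:

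<p align="center"><i>How much data does item coverage require when the utility noise is not Gumbel?</i></p>

The answer depends on two functions of an item's mean utility $s$. Its *visibility* $P(s)$ is the probability that it sells when shown with $K-1$ decoys. Its *demand* $Q(s)$ is the probability of a sale when $K$ such items are shown together. Define the *masking index*
$$\rho(n)=\sup_{s\le0}\ \frac{Q(s)}{\max\{1,\sqrt{nP(s)}\}}.\tag{1}$$

**Necessity.** For every log-concave noise law, every algorithm has worst-case loss $\Omega(\rho(n)/\log K)$.

**Sufficiency.** Under a mild tail condition, a pessimistic likelihood algorithm has loss $\widetilde O(\rho(nK/d))$. Here $d\geq K$ bounds the number of distinct items in the records that contain an optimal item. The minimax rate is therefore $\widetilde\Theta(\rho(n))$ when $d=\Theta(K)$, as in the hard instances of Han et al. (2025a). Some polynomial dependence on $d$ is unavoidable in this class.

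| | Noise | Non-uniform rewards | Uniform rewards |
|---|---|---|---|
| Han et al. (2025a) | Gumbel | $\widetilde\Theta(K/\sqrt n)$ | $\widetilde\Theta(\sqrt{K/n})$ |
| This paper | log-concave | $\widetilde\Theta(\rho(n))$ | $\widetilde O(\sqrt{K/n})$ |
| | probit, $n=K^\alpha$, $\alpha\ge9$ | $K^{\sqrt\alpha+o(1)}\sqrt{K/n}$ | $\widetilde O(\sqrt{K/n})$ |
| | probit, $n\to\infty$ | $\widetilde\Theta(2^{K/2}K^{\pm O(1)}/\sqrt n)$ | $\widetilde O(\sqrt{K/n})$ |
| | exponomial | $\widetilde\Theta(n^{-1/K})$ | $\widetilde O(\sqrt{K/n})$ |

*Table 1. Minimax loss under optimal item coverage. Our rows take $2K\le d=O(K)$. The non-uniform upper bound uses the tail condition (3).*

The results have three practical implications.

1. A count of displays does not by itself measure data quality. With $K=20$ and exponomial choice, a worst-case loss of $0.01$ needs more than $10^{15}$ displays of each optimal item.
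2. Replacing assortment coverage by item coverage is cheap under MNL, but can be exponentially expensive under other standard models.
3. Maximizing the number of sales stays easy throughout the class. Up to logarithms, the $\sqrt K$ gap between the two reward settings under MNL is the smallest possible.

## 2 Related Work

**Offline Assortment Learning.** The closest work is Han et al. (2025a), and our lower bound uses their design of showing each candidate with zero-reward decoys. Item-level guarantees have since been obtained for linear MNL (Han et al., 2025b), joint assortment and pricing (Zhang et al., 2026), and robust objectives (Lu et al., 2026). All of these assume that MNL generates the data. PASTA (Dong et al., 2023, 2025) applies the pessimism principle (Jin et al., 2021) to general choice models, but its guarantees require coverage of the whole optimal assortment. Our algorithm is a localized and discretized PASTA, and the new part is its analysis. Ahmadnejadsaein et al. (2026) obtain regret floors for MNL experiments with unbounded weights. In our instances no item is more attractive than the no-purchase option.

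**Estimation in Random Utility Models.** The rank-breaking estimator of Han et al. (2025a) relies on independence of irrelevant alternatives, which singles out Gumbel noise (Yellott, 1977). For other noise, Shah et al. (2016) and Vojnović and Yun (2017) study the mean squared error of utilities confined to a bounded box. We follow Han et al. (2025a) in allowing arbitrarily weak items, and we measure lost revenue. The index (1) plays the role of a Hellinger modulus of continuity (Donoho and Liu, 1991). Our example on the role of $d$ is an incidental-parameter construction in the spirit of Chamberlain (2010).

## 3 Problem Formulation

**Assortment Optimization with Log-Concave Noise.** Let $N\ge K\ge2$. An assortment is a nonempty set $S\subseteq[N]$ with $|S|\le K$, and $S_+=S\cup\{0\}$ adds the no-purchase option. Item $i$ has a known reward $r_i\in[0,1]$ and an unknown mean utility $u_i\in[-\infty,0]$. We set $r_0=u_0=0$.

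A customer picks the $j\in S_+$ that maximizes $u_j+\xi_j$. The $\xi_j$ are independent with a known log-concave density $f$ and distribution function $F$, and $\bar F=1-F$. Write $p_j(S;u)$ for the choice probabilities and $R(S;u)=\sum_jr_jp_j(S;u)$ for the revenue. Gumbel noise gives MNL with attractions $e^{u_i}\in[0,1]$. Gaussian noise gives probit, and $F(x)=\min\{1,e^x\}$ gives the exponomial model.

The functions in (1) are
$$P(s)=\int f(x-s)F(x)^K\,dx,\qquad Q_k(s)=1-\int f(x)F(x-s)^k\,dx,\qquad Q=Q_K .$$
By symmetry, $P(0)=1/(K+1)$. We use (1) for all real $n>0$. Directly from the definition,
$$\rho(n)\text{ is nonincreasing and }\sqrt n\,\rho(n)\text{ is nondecreasing.}\tag{2}$$
Shifting or rescaling the noise changes neither the model class nor $\rho$. Outside the worked examples, we normalize so that $F(0)=f(0)=1/2$.

**Offline Learning.** The data are fixed assortments $S_1,\dots,S_T$ and independent choices $i_t\sim p(S_t;u)$. Let $n_i=|\{t:i\in S_t\}|$. For an assortment $S$, define
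$$\mathcal T(S)=\{t:S_t\cap S\ne\emptyset\},\qquad I(S)=S\cup\bigcup_{t\in\mathcal T(S)}S_t,\qquad d(S)=|I(S)|.$$
The loss is $\mathrm{SubOpt}(S)=R(S^\star;u)-R(S;u)$, where $S^\star$ is optimal. An instance is *$(n,d)$-covered* if some optimal $S^\star$ has $\min_{i\in S^\star}n_i\ge n$ and $d(S^\star)\le d$. Let $\mathfrak M(n,d)$ be the minimax expected loss over these instances, for integers $n\ge1$ and $d\ge K$. Taking $d=N$ leaves only the item coverage condition.

Constants $c,C$ are absolute unless stated otherwise. Tildes hide powers of $\log(Nn)$ and constants that depend on the noise law.

## 4 Algorithms and Theoretical Results

### 4.1 Local Pessimistic Likelihood

The algorithm scores each assortment using only the records that meet it. It needs neither $n$ nor $d$. It is an exhaustive search, and we make no claim of computational efficiency.

> **Algorithm 1.** The inputs are the data and $\delta\in(0,1/2]$.
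> 1. Set $L=\log(NT/\delta)$ and $\mathcal G=\{-ke^{-L}:k=0,1,\dots,\lceil2Le^L\rceil\}$.
> 2. For each assortment $S$ and each $w\in\mathcal G^{I(S)}$, set $\ell_S(w)=\sum_{t\in\mathcal T(S)}\log p_{i_t}(S_t;w)$.
> 3. Set $\mathcal C(S)=\{w:\ell_S(w)\ge\max\ell_S-4d(S)L\}$.
> 4. Output an assortment $\widehat S$ that maximizes $\min_{w\in\mathcal C(S)}R(S;w)$.

The next lemma takes the place of rank-breaking. It says that choice probabilities control utilities up to a common shift, with constants that depend on neither $K$ nor the noise law. It is proved in Appendix A.2.

**Lemma 1.** *Let $D\ge1$, $u,w\in[-D,0]^S$, and $h=w-u$ with $h_0=0$. Write $p=p(S;u)$, $p'=p(S;w)$, and $H^2=\sum_{j\in S_+}\big(\sqrt{p_j}-\sqrt{p'_j}\big)^2$. Then, for some real $\bar h$,*
$$\sum_{j\in S_+}h_j(p_j'-p_j)\le12DH^2,\qquad\sum_{j\in S_+}\max\{p_j,p_j'\}(h_j-\bar h)^2\le56D^2H^2 .$$

### 4.2 Theoretical Results

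**Theorem 2 (Upper bound for non-uniform rewards).** *Suppose $\theta=\log(1/Q_1(-3L))$ is finite. On every $(n,d)$-covered instance, with probability at least $1-3\delta$,*
$$\mathrm{SubOpt}(\widehat S)\le C\,\rho\!\left(\frac{nK}{dL^7\theta^2}\right).$$

The proof is in Appendix A.3. The factor $\theta$ is polylogarithmic whenever, for some constants $a,b$,
$$\mathbb P(\xi_1-\xi_0>x)\ge\exp\big(-a(1+x)^b\big)\quad\text{for all }x\ge0.\tag{3}$$
All noise laws named in this paper satisfy (3).

To bound the expected loss, keep only the first $n$ records containing each item and take $\delta=1/(2n)$. Then $L\le3\log(Nn)$, and the failure probability is $O(\rho(n))$ by Proposition 4 below. So the bound of Theorem 2 holds for $\mathfrak M(n,d)$ with $L=3\log(Nn)$. Our main result is the converse, which needs no tail condition.

**Theorem 3 (Lower bound for non-uniform rewards).** *For every log-concave noise law, if $N\ge3K$ and $d\ge2K$, then*
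$$\mathfrak M(n,d)\ge\frac{\rho(n)}{96\log(eK)}.$$
*Moreover, $\mathfrak M(n,d)\ge Q_1(s)/8$ for every $s\le0$ with $nP(s)\le1$.*

The proof is in Section 5. Under (3), the two theorems differ by a factor $\widetilde O(\sqrt{d/K})$, by (2). In particular,
$$\mathfrak M(n,d)=\widetilde\Theta(\rho(n))\qquad\text{for }N\ge3K,\quad 2K\le d=O(K).\tag{4}$$
The next four statements evaluate this rate and are proved in Appendix C. The corollaries assume the range of (4). Their lower bounds also hold for all larger $d$.

**Proposition 4 (Logit is the easiest case).** *Every log-concave law has $\rho(n)\ge\frac17\min\{1,K/\sqrt n\}$. The Gumbel law has $\rho(n)\le\min\{1,K/\sqrt n\}$.*

**Corollary 5 (Exponomial).** *In the exponomial model,*
$$\tfrac1{16}\,n^{-1/K}\le\mathfrak M(n,d)\le C\left(\frac{d\log^9(Nn)}{n}\right)^{1/K}.$$

**Corollary 6 (Probit).** *In the probit model, the following hold.*

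*(i) Fix $\alpha>0$. Let $K\to\infty$ with $n=\lceil K^\alpha\rceil$ and $N\le K^{O(1)}$. Then $\mathfrak M(n,d)=K^{-\gamma(\alpha)+o(1)}$, where*
$$\gamma(\alpha)=\begin{cases}0,&\alpha\le4,\\(\sqrt\alpha-2)^2,&4\le\alpha\le9,\\(\alpha-1)/2-\sqrt\alpha,&\alpha\ge9.\end{cases}$$

*(ii) For every $K$, $\sqrt n\,\rho(n)$ increases to a limit between $c\,2^{K/2}/K$ and $K2^{K/2}$.*

The loss thus starts to decay polynomially at $n\approx K^4$ under probit, compared with $n\approx K^2$ under MNL. Part (i) rules out a bound $\mathrm{poly}(K)/\sqrt n$ even at polynomial sample sizes. The next result shows that the Gaussian is a boundary case.

**Corollary 7 (A transition at Gaussian tails).** *Let $f(x)\propto e^{-|x|^\beta}$. If $1<\beta<2$, then $\mathfrak M(n,d)=\widetilde O(K^{C_\beta}/\sqrt n)$ for a constant $C_\beta$. If $\beta>2$, and $K,N$ are fixed, then $\mathfrak M(n,d)=n^{-\min\{\nu,1/2\}+o(1)}$, where*
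$$\nu=\left(\frac{1+K^{-1/(\beta-1)}}2\right)^{\beta-1}.$$
*In this case $\nu<1/2$ for all large $K$.*

With uniform rewards these effects disappear. In that setting any $K$ items of highest utility form an optimal assortment.

**Theorem 8 (Upper bound for uniform rewards).** *Suppose all rewards are equal, and the instance is $(n,d)$-covered through a set $S^\star$ of $K$ items of highest utility. For every log-concave law, with probability at least $1-3\delta$,*
$$\mathrm{SubOpt}(\widehat S)\le39L\sqrt{d/n}.$$

The proof is in Appendix A.4. Under MNL, the bounds of Han et al. (2025a) do not depend on $d$. The last result, proved in Section 5.4, shows that this feature does not extend to the whole class.

**Proposition 9.** *In the exponomial model with $K=2$ and $N\ge3n+3$, we have $\mathfrak M(n,2n+2)\ge1/80$.*

## 5 Proof of Lower Bound Results

For $v\le0$, define
$$g_v(s)=\int\bar F(x-s)f(x)F(x-v)^{K-1}dx .$$
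This is the gain in purchase probability from adding an item of utility $s$ to $K-1$ items of utility $v$. We use the following consequences of log-concavity, proved in Appendix B.

**Lemma 10.**

*(a) $F\bar F\le f\le1$, and $Q_1(-x)\le e^{-x/2}$ for $x\ge0$.*

*(b) The map $u\mapsto p_j(S;u)$ is log-concave. The functions $P$, $Q$, $g_v$ are nondecreasing, log-concave and continuously differentiable. The ratio $P'/(1-P)$ is nondecreasing on $(-\infty,0]$.*

*(c) Let $\psi$ be either $g_v$, or $p_i(S;u)$ as a function of $u_i$ for an item $i\in S$. Then $\psi(s')P(s)\le\psi(s)P(s')$ for $s\le s'$. Hence $\psi'\le\psi P'/P$ wherever $P>0$.*

### 5.1 Construction of Hard Problem Instances

There are $2K$ *candidates* with reward $1$, and $K-1$ *decoys* with reward $0$ and utility $0$. All remaining items have reward $0$. Each candidate is displayed $n$ times, each time with all the decoys and nothing else.

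Deleting zero-reward items and adding candidates never lowers revenue. We may therefore assume that both $S^\star$ and the output consist of $K$ candidates. In particular, every instance is $(n,2K)$-covered.

In a record of candidate $i$, that candidate sells with probability $P(u_i)$. Otherwise the choice is uniform over the $K$ options of utility $0$. So the data on $i$ are equivalent to $n$ independent Bernoulli$(P(u_i))$ variables.

The ratio in (1) is continuous, positive at $0$, and tends to $0$ at $-\infty$. It thus has a maximizer $s^\star$. We treat the cases $nP(s^\star)\le1$ and $nP(s^\star)>1$ separately.

### 5.2 Items That May Never Sell

Fix $s\le0$ with $nP(s)\le1$, and fix $k\in[K]$. Give utility $s$ to a uniformly random set $G$ of $k$ candidates, and utility $-\infty$ to the other candidates.

Let $Y$ be the number of candidates that sell at least once. Since $P(s)\le\min\{1/n,1/2\}$, we have $(1-P(s))^n\ge1/4$. Hence $\mathbb E[k-Y]\ge k/4$.

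Given the data, $G$ is uniform over the $k$-sets containing the candidates that sold. Each candidate therefore has posterior probability at least $(k-Y)/(2K)$ of lying in $G$. The output omits $K$ candidates, so the number $Z$ of omitted members of $G$ satisfies $\mathbb EZ\ge k/8$.

The loss equals $Q_k(s)-Q_{k-Z}(s)$, and $Q_k(s)$ is concave in $k$. It follows that
$$\mathfrak M(n,d)\ge\frac k8\big(Q_k(s)-Q_{k-1}(s)\big).$$
Taking $k=1$ proves the second claim of Theorem 3. Dividing by $k$ and summing over $k\in[K]$ gives $Q(s)\le8\log(eK)\,\mathfrak M(n,d)$. If $nP(s^\star)\le1$, then $\rho(n)=Q(s^\star)$ and the first claim follows.

### 5.3 Items That Sell but Cannot Be Ranked

Now suppose $nP(s^\star)>1$. Put
$$P^\star=P(s^\star)\le\tfrac13,\qquad\lambda=\frac{P'(s^\star)}{P^\star},\qquad\epsilon=\frac1{4\sqrt{nP^\star}} .$$
Lemma 10(b) gives $P'(s)\le\frac32P'(s^\star)$ for $s\le s^\star$. In particular $\lambda>0$, and we set $\Delta=\epsilon/\lambda$. A small move to the left of $s^\star$ cannot increase $Q/\sqrt P$, so
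$$Q'(s^\star)\ge\tfrac12\lambda Q(s^\star).\tag{5}$$

Split the candidates into $K$ pairs. Independently in each pair, give a uniformly chosen member utility $s^\star$ and the other utility $s^\star-\Delta$. Let $G$ be the set of better members, and let $Z$ be the number of them that the output omits.

**Many items are missed.** The bound on $P'$ gives $P^\star-P(s^\star-\Delta)\le\frac32\epsilon P^\star$. Bounding KL divergence by $\chi^2$ divergence, the two possible laws of one candidate's records have KL divergence at most
$$\frac{n(\frac32\epsilon P^\star)^2}{P^\star(1-P^\star)}\le\frac{27}{128}<\frac29 .$$
By Pinsker's inequality, their total variation distance is at most $1/3$. Swapping one pair thus changes the law of the data by at most $2/3$ in total variation.

As in Assouad's method (Yu, 1997), the output then misclassifies each candidate's membership in $G$ with probability at least $1/6$. The number of misclassified candidates is $2Z$, so $\mathbb EZ\ge K/6$.

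**Each miss is costly.** Put $a(x)=F(x-s^\star)$ and $b(x)=F(x-s^\star+\Delta)$, so that $b\geq a$. With $g=g_{s^\star}$, the loss is
$$\int f\,a^{K-Z}(b^Z-a^Z)\ \ge\ Z\int f\,a^{K-1}(b-a)=Z\big(g(s^\star)-g(s^\star-\Delta)\big).$$
Differentiation gives $Kg'(s^\star)=Q'(s^\star)$, which is positive by (5). Hence $g(s^\star)>0$.

By Lemma 10(c), the ratio $\mu=g'(s^\star)/g(s^\star)$ is at most $\lambda$, so $\mu\Delta\le1$. Log-concavity of $g$ and (5) now give
$$g(s^\star)-g(s^\star-\Delta)\ge g(s^\star)(1-e^{-\mu\Delta})\ge\frac{g'(s^\star)\Delta}2\ge\frac{\epsilon Q(s^\star)}{4K}.$$
The expected loss is at least $\epsilon Q(s^\star)/24=\rho(n)/96$. This completes the proof of Theorem 3. ∎

### 5.4 The Effect of Many Companions

*Proof of Proposition 9.* In the exponomial model, $e^{u_j+\xi_j}$ is uniform on $[0,e^{u_j}]$. Call $e^{u_j}$ the weight of option $j$. Suppose two items with weights $a\le b\le1$ are shown. Direct integration shows that the first sells with probability $a^2/(3b)$, and that some item sells with probability $b/2+a^2/(6b)$.

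Take three candidates with reward $1$. A uniformly random one has weight $1/4$, and the other two have weight $5/16$. Display each candidate $n$ times, each time with a new zero-reward companion. The companions of the two stronger candidates have weight $5/8$. Those of the weak candidate have independent weights, uniform on $\{1/4,1\}$.

In both cases $\mathbb E[b]=5/8$ and $\mathbb E[a^2/b]=5/32$. Each companion appears once, so the data are independent of which candidate is weak. As before, we may assume that the output is a pair of candidates. It contains the weak one with probability $2/3$, and then loses $\frac5{24}-(\frac5{32}+\frac1{30})=\frac3{160}$. ∎

## 6 Conclusion

The cost of item coverage is governed by how much demand can be hidden behind decoys. Up to constants, Gumbel noise hides the least. The $K/\sqrt n$ rate is thus the best case in the log-concave class, and both the probit and exponomial models are far from it. We have not determined the exact dependence on $d$ when $d\gg K$, the sharp rate for laws that violate (3), or whether the rate is attainable in polynomial time.

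## References

Ahmadnejadsaein, M., Bennouna, A. and El Housni, O. (2026). The value of experiments in assortment optimization. arXiv:2610.40557.

Alptekinoğlu, A. and Semple, J. H. (2016). The exponomial choice model: A new alternative for assortment and price optimization. *Operations Research* 64, 79–93.

Chamberlain, G. (2010). Binary response models for panel data: Identification and information. *Econometrica* 78, 159–168.

Dong, J., Mo, W., Qi, Z., Shi, C., Fang, E. X. and Tarokh, V. (2023). PASTA: Pessimistic assortment optimization. *ICML*.

Dong, J., Mo, W., Qi, Z., Shi, C., Fang, E. X. and Tarokh, V. (2025). PASTA: A unified framework for offline assortment learning. arXiv:2510.01693.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Annals of Statistics* 19, 633–667.

Han, Y., Zhong, H., Lu, M., Blanchet, J. and Zhou, Z. (2025a). Learning an optimal assortment policy under observational data. arXiv:2502.06777.

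Han, Y., Blanchet, J. and Zhou, Z. (2025b). Improved confidence regions and optimal algorithms for online and offline linear MNL bandits. *NeurIPS*.

Jin, Y., Yang, Z. and Wang, Z. (2021). Is pessimism provably efficient for offline RL? *ICML*.

Karlin, S. (1968). *Total Positivity*. Stanford University Press.

Lu, M., Han, Y., Zhong, H., Zhou, Z. and Blanchet, J. (2026). Robust assortment optimization from observational data. arXiv:2602.10696.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum* 34, 335–343.

Shah, N. B., Balakrishnan, S., Bradley, J., Parekh, A., Ramchandran, K. and Wainwright, M. J. (2016). Estimation from pairwise comparisons: Sharp minimax bounds with topology dependence. *JMLR* 17.

Steele, J. M. (1986). An Efron–Stein inequality for nonsymmetric statistics. *Annals of Statistics* 14, 753–758.

Vojnović, M. and Yun, S.-Y. (2017). Parameter estimation for Thurstone choice models. arXiv:1705.00136.

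Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Annals of Statistics* 23, 339–362.

Yellott, J. I. (1977). The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution. *Journal of Mathematical Psychology* 15, 109–144.

Yu, B. (1997). Assouad, Fano, and Le Cam. In *Festschrift for Lucien Le Cam*, 423–435. Springer.

Zhang, Y., Han, Y., Shan, H., Blanchet, J. and Zhou, Z. (2026). Optimal online and offline algorithms for contextual MNL with applications to assortment and pricing. arXiv:2604.19008.

## Appendix A. Proof of Upper Bound Results

### A.1 Reduction to a Deterministic Problem

This step is a standard likelihood-ratio argument (Wong and Shen, 1995; Dong et al., 2025). Since $L\ge\log4$, we have $\mathcal G\subset[-3L,0]$ and $|\mathcal G|\le e^{2L}$.

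Round each true utility up to the grid, and call the result $u^\circ$. By Lemma 10(a), rounding one coordinate changes a customer's choice with probability at most $e^{-L}$. Indeed, the coordinate either moves by at most $e^{-L}$ or ends at a value at most $-2L$. So rounding changes each revenue by at most $\delta/T$, and the law of the data by at most $\delta$ in total variation.

Suppose the data are drawn from $u^\circ$. Then $\mathbb Ee^{\ell_S(w)-\ell_S(u^\circ)}\le1$ for each $w$. Markov's inequality and a union bound give
$$\mathbb P(u^\circ\notin\mathcal C(S))\le e^{-2d(S)L}\le e^{-2|S|L}.$$
These probabilities sum over $S$ to at most $\sum_{k\ge1}(Ne^{-2L})^k\le\delta$.

Let $H_t^2(w)$ be the quantity $H^2$ of Lemma 1 for $S_t$, $u^\circ$ and $w$. With sums over $t\in\mathcal T(S^\star)$,
$$\mathbb Ee^{(\ell_{S^\star}(w)-\ell_{S^\star}(u^\circ))/2}\le\exp\Big(-\tfrac12\sum_tH_t^2(w)\Big).$$
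A vector $w$ with $\sum_tH_t^2(w)>10d(S^\star)L$ therefore lies in $\mathcal C(S^\star)$ with probability at most $e^{-3d(S^\star)L}$. The union over such $w$ has probability at most $\delta$.

Hence, under the true law, with probability at least $1-3\delta$, every $\mathcal C(S)$ contains $u^\circ$ and $\mathcal C(S^\star)$ contains no such $w$. On this event, the definition of $\widehat S$ and the bound $2\delta/T\le1/n$ give
$$\mathrm{SubOpt}(\widehat S)\le\frac1n+R(S^\star;u^\circ)-R(S^\star;w)\quad\text{for some }w\text{ with}\quad\sum_{t\in\mathcal T(S^\star)}H_t^2\le10dL.\tag{6}$$
From now on we write $u$ for $u^\circ$, and put $h=w-u$ and $D=3L$.

If $S^\star$ itself was displayed $n$ times, (6) immediately gives loss $O(\sqrt{dL/n})$ for every noise law. The slow rates of Section 4 are thus caused by the weaker coverage condition.

### A.2 Proof of Lemma 1

Write $f_j(x)=f(x-u_j)$ and $F_j(x)=F(x-u_j)$. For distinct $j,k\in S_+$, let
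$$\kappa_{jk}=\int f_jf_k\prod_{l\ne j,k}F_l ,$$
which is continuous in $u$. Differentiating $p_j=\int f_j\prod_{l\ne j}F_l$ and using $\sum_jp_j=1$ gives the classical identities
$$\frac{\partial p_j}{\partial u_k}=-\kappa_{jk}\quad(k\ne j),\qquad\frac{\partial p_j}{\partial u_j}=\sum_{k\ne j}\kappa_{jk}.\tag{7}$$

Let $W$ be the chosen option. The Efron–Stein inequality (Steele, 1986) states that $\mathrm{Var}\,Y\le\sum_j\mathbb E\,\mathrm{Var}(Y\mid\xi_{-j})$ for any square-integrable function $Y$ of independent variables $\xi_j$. We apply it to $Y=h_W$.

Given $\xi_{-j}$, suppose the best option other than $j$ is $k$, with realized utility $x$. By Lemma 10(a),
$$\mathrm{Var}(h_W\mid\xi_{-j})=(h_j-h_k)^2F_j(x)(1-F_j(x))\le(h_j-h_k)^2f_j(x).$$
The pair $(k,x)$ has density $f_k(x)\prod_{l\ne j,k}F_l(x)$. Integrating and summing over $j$ gives
$$\mathrm{Var}(h_W)\le2\sum_{j<k}\kappa_{jk}(h_j-h_k)^2.\tag{8}$$

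Inequality (8) holds at every point $u+yh$ with $y\in[0,1]$. By (7), the sum on its right side is the derivative in $y$ of $\sum_jh_jp_j(S;u+yh)$. Log-concavity gives $p_j(S;u+yh)\ge\underline p_j:=\min\{p_j,p_j'\}$.

Let $\bar h$ be the $\underline p$-weighted mean of $h$, which is defined because $\underline p_0\ge1/(K+1)$. Put $\sigma^2=\sum_j\underline p_j(h_j-\bar h)^2$. The variance in (8) is at least $\sigma^2$ along the whole segment. Integrating over $y$ gives
$$J:=\sum_jh_j(p'_j-p_j)\ge\sigma^2/2 .$$

Put $e_j=\big|\sqrt{p_j}-\sqrt{p_j'}\big|$. Then $|p_j'-p_j|=2e_j\sqrt{\underline p_j}+e_j^2$ and $|h_j-\bar h|\le2D$. By the Cauchy–Schwarz inequality,
$$J=\sum_j(h_j-\bar h)(p_j'-p_j)\le2\sigma H+2DH^2\le\frac{\sigma^2}4+6DH^2\le\frac J2+6DH^2 .$$
So $J\le12DH^2$ and $\sigma^2\le24DH^2$. Finally, $\max\{p_j,p_j'\}\le2\underline p_j+2e_j^2$. The second sum in the lemma is therefore at most $2\sigma^2+8D^2H^2\le56D^2H^2$. ∎

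### A.3 Proof of Theorem 2

Let $\bar u_i=\max\{u_i,w_i\}$. For $A\subseteq S^\star$ and $\epsilon>0$, define
$$q(A)=\mathbb P\Big(\max_{i\in A}(\bar u_i+\xi_i)>\xi_0\Big),\qquad A_\epsilon=\{i\in S^\star:|h_i|>\epsilon\},\qquad m=\frac{nK}{1120D^2dL}.$$

**Step 1: a set of low total visibility has low demand.** We claim that, for $v\le0$ with $P(v)>0$,
$$\sum_{i\in A}P(\bar u_i)\le KP(v)\quad\Longrightarrow\quad q(A)\le3Q(v).\tag{9}$$
Introduce $K-1$ auxiliary items of utility $v$, and split according to whether one of them beats option $0$. This gives $q(A)\le Q(v)+\sum_{i\in A}g_v(\bar u_i)$.

By Lemma 10(b) and (c), $g_v(\bar u_i)\le g_v(v)\big(1+P(\bar u_i)/P(v)\big)$. The sum over $A$ is thus at most $2Kg_v(v)$. Now $Kg_v(v)$ is the probability that exactly one of $K$ items of utility $v$ beats option $0$, so it is at most $Q(v)$. This proves (9).

**Step 2: misjudged items have low demand.** We claim that
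$$q(A_\epsilon)\le14\rho(m\epsilon^2)\quad\text{for all }\epsilon>0.\tag{10}$$
If $m\epsilon^2\le4K^2$, the right side is at least $1$ by Proposition 4. Assume otherwise, and put
$$\Sigma=\sum_{i\in A_\epsilon}P(\bar u_i),\qquad\zeta=1/\max\{1,(K+1)\Sigma\}.$$
In any record, $\max\{p_i,p_i'\}\ge P(\bar u_i)$ for each displayed item $i$, and $p_0\ge1/(K+1)$. Since $h_0=0$, Lemma 1 gives, for $t\in\mathcal T(S^\star)$,
$$\zeta\sum_{i\in A_\epsilon\cap S_t}P(\bar u_i)h_i^2\le2\sum_{i\in S_t}P(\bar u_i)(h_i-\bar h_t)^2+\frac{2\bar h_t^2}{K+1}\le112D^2H_t^2 .$$
Summing over $t$, and using item coverage and (6), we get
$$\min\Big\{\Sigma,\frac1{K+1}\Big\}=\zeta\Sigma\le\frac K{m\epsilon^2}<\frac1{4K}.$$
Hence $\Sigma\le K/(m\epsilon^2)$. Choose $v\le0$ with $P(v)=1/(m\epsilon^2)$. Then $Q(v)\le\rho(m\epsilon^2)$, and (10) follows from (9).

**Step 3: discard weak and badly misjudged items.** Put
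$$\tau=\frac1{2\theta},\qquad\epsilon_1=\frac\tau{L^2},\qquad\rho_1=\rho(m\epsilon_1^2)=\rho\Big(\frac{nK}{40320\,dL^7\theta^2}\Big).$$
Lemma 10(a) gives $\theta\ge1$. Since $d\ge K$, it follows that $\rho_1\ge\rho(n)\ge1/(7\sqrt n)$.

Choose $v_0\le0$ with $P(v_0)=e^{-L}$. Since $n\le e^L$, we have $Q(v_0)\le\rho_1$. Also $e^{-L}\le Q_1(v_0)\le e^{v_0/2}$, so $v_0\ge-2L$ and $Q(v_0-1)\ge e^{-\theta}$. Log-concavity of $Q$ and $P$ now gives
$$Q(v_0+2\tau)\le e^{2\tau\theta}Q(v_0)\le3\rho_1,\qquad\frac{P'(s)}{P(s)}\le\frac L\tau\quad\text{for }s\ge v_0+\tau.\tag{11}$$

Let $B=\{i\in S^\star:|h_i|\le\epsilon_1,\ \bar u_i>v_0+2\tau\}$. Deleting $S^\star\setminus B$ changes the choice only if a deleted item beats option $0$. By (10) and (11), the deletion changes revenue by at most $17\rho_1$ under each of $u$ and $w$.

**Step 4: interpolate on the remaining items.** For $i\in B$ and $0\le\epsilon\le\epsilon_1$, put
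$$u_i(\epsilon)=u_i+\mathrm{sign}(h_i)\min\{\epsilon,|h_i|\}.$$
This path runs from $u_i$ to $w_i$ inside $[v_0+\tau,\bar u_i]$. At time $\epsilon$, only items of $A_\epsilon$ move, and they move at unit speed. Along the path, (7), Lemma 10(c) and (11) give
$$\Big|\frac{\partial R(B;\cdot)}{\partial u_i}\Big|=\Big|\sum_{j\in B_+\setminus\{i\}}\kappa_{ij}(r_i-r_j)\Big|\le\frac{\partial p_i}{\partial u_i}\le\frac L\tau\,p_i .$$
The moving items have total choice probability at most $q(A_\epsilon)$. By (10) and (2), this is at most $14\min\{1,\rho_1\epsilon_1/\epsilon\}$. Integrating over $\epsilon$,
$$|R(B;u)-R(B;w)|\le\frac{14L}\tau\,\rho_1\epsilon_1\Big(1+\log\frac1{\rho_1}\Big)\le42\rho_1 .$$
The last step uses $1+\log(7\sqrt n)\le3L$.

Combining this with Step 3 and (6) gives $\mathrm{SubOpt}(\widehat S)\le1/n+76\rho_1\le83\rho_1$. By (2), the constant $40320$ can be moved outside $\rho$. ∎

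### A.4 Proof of Theorem 8

We may take the common reward to be $1$. Rounding preserves order, so $S^\star$ is still a top-$K$ set for $u=u^\circ$. Fix $\epsilon>0$. Let $E_i(S)$ be the event that $i$ is chosen from $S$ under $u$ and that $w_i+\xi_i<\xi_0-\epsilon$.

Use the same noise under $u$ and $w$, and suppose $S^\star$ makes a sale under $u$ but not under $w$. Then either some $E_i(S^\star)$ occurs, or $\xi_0$ exceeds $\max_{i\in S^\star}(w_i+\xi_i)$ by at most $\epsilon$. Since $f\le1$,
$$R(S^\star;u)-R(S^\star;w)\le\epsilon+\sum_{i\in S^\star}\mathbb P(E_i(S^\star)).$$
If $i\in S^\star\cap S_t$, then $S_t\setminus\{i\}$ can be mapped injectively into $S^\star\setminus\{i\}$ without lowering any utility. Hence $\mathbb P(E_i(S^\star))\le\mathbb P(E_i(S_t))$.

Let $W$ and $W'$ be the choices from $S_t$ under $u$ and $w$. Adding their two optimality inequalities gives $h_{W'}\ge h_W$. On $E_i(S_t)$ we have $W=i$ and
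$$u_i+\xi_i+h_{W'}\ge w_{W'}+\xi_{W'}\ge\xi_0>u_i+\xi_i+h_i+\epsilon,$$
so $h_{W'}-h_W>\epsilon$. The events $E_i(S_t)$ are disjoint. Markov's inequality and Lemma 1 therefore give
$$\sum_{i\in S_t}\mathbb P(E_i(S_t))\le\frac{\mathbb E[h_{W'}-h_W]}\epsilon\le\frac{12DH_t^2}\epsilon .$$
Summing over $t\in\mathcal T(S^\star)$ and using (6) yields $\sum_{i\in S^\star}\mathbb P(E_i(S^\star))\le360dL^2/(n\epsilon)$. Taking $\epsilon=19L\sqrt{d/n}$ completes the proof. ∎

## Appendix B. Proof of Lemma 10

We use the theorem of Prékopa (1973) that marginals of log-concave functions are log-concave. In particular, convolutions of log-concave functions are log-concave, and so are $F$ and $\bar F$.

**(a)** On the interior of the support, $f/F$ is nonincreasing and $f/\bar F$ is nondecreasing. Both equal $1$ at $0$, so $f$ lies between $F$ and $\bar F$ there. This gives $F\bar F\le f\le1$. It also gives $\bar F(x),F(-x)\le e^{-x}/2$ for $x\ge0$. Hence $Q_1(-x)\le\bar F(x/2)+F(-x/2)\le e^{-x/2}$.

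**(b)** The set of $(u,\xi)$ on which $j$ is chosen is convex, so $p_j$ is log-concave. The maximum $M$ of $K$ noise variables has the bounded log-concave density $KfF^{K-1}$. The functions $P$ and $Q$ are the distribution functions of $M-\xi_0$ and $\xi_0-M$. These variables have continuous log-concave densities, which gives all the claims about $P$ and $Q$. The same argument applies to $g_v$, with $f(x)F(x-v)^{K-1}$ in place of the density of $M$.

**(c)** This is the composition argument for totally positive kernels (Karlin, 1968). A log-concave function $\varphi$ satisfies
$$\varphi(x-s)\varphi(x'-s')\ge\varphi(x-s')\varphi(x'-s)\qquad(x\le x',\ s\le s').\tag{12}$$
Write $\psi(s)=\int\varphi(x-s)a(x)dx$ and $P(s)=\int\varphi(x-s)b(x)dx$, with the following choices.

- For $\psi=p_i$, take $\varphi=f$, $a(x)=\prod_{j\in S_+\setminus\{i\}}F(x-u_j)$ and $b=F^K$.
- For $\psi=g_v$, take $\varphi=\bar F$, $a(x)=f(x)F(x-v)^{K-1}$ and $b=KfF^{K-1}$.

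For $y\le0$ and $x\le x'$, (12) gives $F(x-y)F(x')\ge F(x'-y)F(x)$. This also holds for $y=-\infty$, which accounts for unused slots. Multiplying such inequalities gives $a(x)b(x')\ge a(x')b(x)$ in both cases. Therefore $\psi(s)P(s')-\psi(s')P(s)$ equals
$$\iint_{x<x'}\big[\varphi(x-s)\varphi(x'-s')-\varphi(x-s')\varphi(x'-s)\big]\big[a(x)b(x')-a(x')b(x)\big]\,dx\,dx'\ \ge0 .\qquad∎$$

## Appendix C. Evaluation of the Masking Index

Throughout, $M$ is the maximum of $K$ noise variables, and $z\ge0$ satisfies $\bar F(z)=1/K$.

### C.1 Proof of Proposition 4

First, $Q(-z)\ge\mathbb P(\xi_0\le0)\,\mathbb P(M>z)\ge\frac12(1-e^{-1})>0.3$. Next, log-concavity gives $\bar F(x+z)\le\frac2K\bar F(x)$ for $x\ge0$. Hence
$$P(-z)=\mathbb E\bar F(M+z)\le\frac2{K(K+1)}+2^{-K}\le\frac4{K^2}.$$
Taking $s=-z$ in (1) proves the lower bound.

For Gumbel noise, put $v=e^s\le1$. Then $P=v/(K+v)$ and $Q=Kv/(1+Kv)\le\frac12\sqrt{Kv}$, so $Q/\sqrt P\le K$. ∎

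### C.2 Proof of Corollary 5

With $v=e^s$, the uniform representation of Section 5.4 gives
$$P(s)=\frac{v^K}{K+1},\qquad Q_k(s)=\frac{kv}{k+1}.$$
The lower bound is the second claim of Theorem 3 with $v=n^{-1/K}$. Since $K\geq2$, we have $\max\{1,\sqrt{xP}\}\ge(xP)^{1/K}$ for $x>0$, so $\rho(x)\le((K+1)/x)^{1/K}$. Theorem 2 with $\theta=O(L)$ gives the upper bound. ∎

### C.3 Proof of Corollary 6

Let $\phi$ and $\Phi$ be the standard normal density and distribution function.

**(i)** Put $\omega=\sqrt{2\log K}$ and $s=-b\omega$. All estimates below are uniform over bounded $b\ge0$. We use $\bar\Phi(y\omega)=K^{-y_+^2+o(1)}$ for bounded $y$.

For fixed $\eta\in(0,1)$ and large $K$, we have $\mathbb P(M\le\omega)\ge1/2$ and $\mathbb P(M\le(1-\eta)\omega)\le\exp(-K^\eta)$. Therefore
$$P(s)=\mathbb E\bar\Phi(M+b\omega)=K^{-(1+b)^2+o(1)}.$$

The demand $Q(s)$ is within a constant factor of $\mathbb E\min\{1,K\bar\Phi(\xi_0+b\omega)\}$. Substituting $\xi_0=-y\omega$ and applying Laplace's method gives $Q(s)=K^{-\chi(b)+o(1)}$, where
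$$\chi(b)=\min_y\Big\{y^2+\big((b-y)_+^2-1\big)_+\Big\}=\begin{cases}0,&b\le1,\\(b-1)^2,&1\le b\le2,\\b^2/2-1,&b\ge2.\end{cases}$$

The ratio in (1) thus has decay exponent $\chi(b)+\frac12(\alpha-(1+b)^2)_+$. Since $\chi'(b)\le b<1+b$, this exponent decreases up to $b_\alpha=(\sqrt\alpha-1)_+$. For every $b\ge b_\alpha$, the ratio is at most $Q(-b_\alpha\omega)$. Hence $\rho(K^\alpha)=K^{-\chi(b_\alpha)+o(1)}$. Since $\chi(b_\alpha)=\gamma(\alpha)$, the claim follows from (4).

**(ii)** By (1), $\sqrt n\rho(n)$ increases to $\sup_{b\ge0}Q(-b)/\sqrt{P(-b)}$.

For the upper bound, $Q(-b)\le K\bar\Phi(b/\sqrt2)$ and $P(-b)\ge2^{-K}\bar\Phi(b)$. Also $\bar\Phi(b/\sqrt2)^2\le\bar\Phi(b)$, since two independent standard normals above $b/\sqrt2$ have normalized sum above $b$. So the supremum is at most $K2^{K/2}$.

For the lower bound, take $b=K\sqrt{2/\pi}$. The tangent to $\log\Phi$ at $0$ gives $\Phi(x)^K\le2^{-K}e^{bx}$. Hence
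$$P(-b)=e^{-b^2/2}\int e^{-bx}\Phi(x)^K\phi(x)\,dx\le2^{-K}e^{-b^2/2}.$$
On the other hand, $Q(-b)\ge\bar\Phi(b/\sqrt2)\ge ce^{-b^2/4}/K$. So the supremum is at least $c\,2^{K/2}/K$. ∎

### C.4 Proof of Corollary 7

Constants in this proof may depend on $\beta$. For fixed $k$ and $b\to\infty$, Laplace's method gives
$$\int f(x+b)F(x)^kdx=e^{-(c_k+o(1))b^\beta},$$
where
$$c_k=\min_{0\le y\le1}\{(1-y)^\beta+ky^\beta\}=\big(1+k^{-1/(\beta-1)}\big)^{1-\beta}.$$
The integral equals $P(-b)$ for $k=K$ and $Q_1(-b)$ for $k=1$.

Since $Q_1\le Q\le KQ_1$, for fixed $K$ we get $Q=P^{\nu+o(1)}$ as $P\to0$, with $\nu=c_1/c_K$. Substituting into (1) gives $\rho(n)=n^{-\min\{\nu,1/2\}+o(1)}$. As $K\to\infty$, $\nu$ tends to $2^{1-\beta}$, which is below $1/2$ when $\beta>2$.

For $1<\beta<2$, fix $1<a'<a<2c_1=2^{2-\beta}$. The estimate for $Q_1$ gives $Q(-b)^2\le CK^2e^{-ab^\beta}$ for all $b\ge0$. We also have $\mathbb P(M\le z)\ge1/4$ and $z^\beta\le C\log K$. Since $a'(z+b)^\beta\le ab^\beta+Cz^\beta$,
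$$P(-b)\ge\tfrac14\bar F(z+b)\ge c\,e^{-a'(z+b)^\beta}\ge K^{-C}e^{-ab^\beta}.$$
Thus $Q/\sqrt P\le K^{C_\beta}$ everywhere, so $\rho(n)\le K^{C_\beta}/\sqrt n$. Both claims now follow from (4). ∎
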